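# Two Actions Are Enough: Erev–Roth Learning Converges in 2×n Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study two players who learn a general-sum game by cumulative reinforcement, the rule of Erev and Roth. Each player samples an action with probability proportional to the total reward it has earned, and observes only her own, possibly noisy, reward. Beggs (2005) proved convergence to a mixed equilibrium in constant-sum 2×2 games. To the best of our knowledge, the general-sum question has remained open even at that size. We prove that the mixed strategies converge with probability one to a Nash equilibrium in every nondegenerate game in which one player has two actions, however many her opponent has. The possible limits are exactly the equilibria at local maxima of an explicit function of one variable. Pure limits are approached at a polynomial rate, and mixed limits at the exact order $(\log t)^{-1/2}$. The restriction on size is sharp, as convergence fails in a 3×3 game.

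## I. Introduction and related work

A long line of research asks whether players who adapt independently, with little information about one another, end up in equilibrium. The answer depends on both the learning rule and the game, and a basic task for any rule is to find the sizes of game in which it always succeeds.

For fictitious play this task has been completed. Convergence in 2×2 games was shown in [1], a 3×3 counterexample was given in [2], and the remaining case of nondegenerate 2×n games was settled in [3]. Fictitious play requires each player to know her payoff matrix and see her opponent's actions, and what converges is a time average. The strategies actually played under standard regularized dynamics can cycle even in zero-sum games [4].

The authors of [5], [6] proposed a less demanding rule, in which actions are sampled in proportion to their accumulated rewards. It has become a benchmark model of human play, notably in games with a unique mixed equilibrium [6]. A normalized variant was shown in [7] to cycle with positive probability in 2×2 games. For the original rule, convergence to strict equilibria with positive probability is studied in [8], [9], and convergence to linearly unstable rest points is ruled out in [10].

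The work closest to ours is that of Beggs [11]. He shows that the rule eliminates iteratively dominated actions and earns the value in constant-sum games. He also shows that strategies converge in constant-sum games with a unique equilibrium, provided that the equilibrium is pure or the game is 2×2.

The constant-sum assumption is a real restriction. A player's learning speed is the reciprocal of her total reward, so the rule responds to changes in payoffs that leave all incentives intact. The usual reduction of a 2×2 game with cyclic best replies to a zero-sum game therefore does not apply.

In this paper, we prove the counterpart of [1], [3] for cumulative reinforcement, with convergence of the strategies themselves. We first show that a weighted frequency of the two-action player's choices converges, which leaves her opponent with at most two relevant actions. We then remove the constant-sum assumption by rescaling the accumulated rewards action by action. We also determine which equilibria are learned, and how fast.

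## II. Mathematical model

A row player with actions $\{1,\dots,m\}$ repeatedly meets a column player with actions $\{1,\dots,n\}$. We take $m=2$, except in Lemmas 1, 2 and 9, which hold for every $m$, and in Proposition 1.

At time $t=0,1,\dots$ the players hold *propensities* $q(t)\in(0,\infty)^m$ and $r(t)\in(0,\infty)^n$, with arbitrary deterministic initial values. Write $Q_t=\sum_iq_i(t)$ and $R_t=\sum_jr_j(t)$. Their mixed strategies are
$$x(t)=q(t)/Q_t,\qquad y(t)=r(t)/R_t .$$
They independently draw $I\sim x(t)$ and $J\sim y(t)$, receive rewards $(\alpha,\beta)\in[0,1]^2$, and update
$$q_i(t+1)=q_i(t)+\alpha\mathbf 1_{\{I=i\}},\qquad r_j(t+1)=r_j(t)+\beta\mathbf 1_{\{J=j\}}. \tag{1}$$
Given the past $\mathcal F_t$ and $(I,J)=(i,j)$, the law of $(\alpha,\beta)$ depends only on $(i,j)$. Its means are $A_{ij}>0$ and $B_{ij}>0$. This covers deterministic payoffs, as well as Bernoulli rewards, for which propensities count successes. We denote the smallest entry of $A$ and $B$ by $a$.

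We assume that the game is *nondegenerate* in the usual sense. For $m=2$, this means that every pure action has a unique best reply, and no mixed strategy of the row player has three pure best replies. The assumption fails only on finitely many hypersurfaces in the space of payoffs. We make no claim about degenerate games.

## III. Model discussion and preliminaries

Our main contribution is that the players learn an equilibrium with probability one, in the following sense.

**Definition 1.** The players *learn* the Nash equilibrium $(x^*,y^*)$ along a sample path if $(x(t),y(t))\to(x^*,y^*)$ on that path.

It helps to compare (1) with the models of [7], [11]. On the time scale $\log t$, with $\bar Q=Q_t/t$ and $\bar R=R_t/t$, its mean motion is
$$
\begin{aligned}
\dot x_i&=x_i\big((Ay)_i-x^\top Ay\big)/\bar Q, & \dot{\bar Q}&=x^\top Ay-\bar Q,\\
\dot y_j&=y_j\big((B^\top x)_j-x^\top By\big)/\bar R, & \dot{\bar R}&=x^\top By-\bar R .
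\end{aligned}\tag{2}
$$
The normalization in [7] fixes both denominators. This gives the replicator dynamics, whose orbits around the equilibrium of matching pennies are closed. In the constant-sum setting of [11], the denominators move but their sum is asymptotically constant. Neither simplification is available here.

We next describe the equilibria. If row 1 is played with probability $p$, column $j$ earns $b_j(p)=pB_{1j}+(1-p)B_{2j}$. By nondegeneracy, we can label the columns and find breakpoints
$$\Theta=\{0=\theta_0<\theta_1<\dots<\theta_k=1\}$$
so that column $j$ is the unique best reply on $(\theta_{j-1},\theta_j)$. At an interior breakpoint $\theta_j$, the best replies are exactly $j$ and $j+1$. Since $b_{j+1}-b_j$ is increasing and vanishes there,
$$B_{1j}<B_{1,j+1},\qquad B_{2j}>B_{2,j+1}. \tag{3}$$

Put $\ell_j=\log(A_{1j}/A_{2j})\neq0$. Let $\Lambda:[0,1]\to\mathbb R$ be the continuous function with $\Lambda(0)=0$ and slope $\ell_j$ on $(\theta_{j-1},\theta_j)$. There is one equilibrium at each of the following values of $p$, and there are no others:

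- *Strict equilibria:* $p=0$ if $\ell_1<0$, and $p=1$ if $\ell_k>0$.
- *Cyclic equilibria:* $p=\theta_j$ with $\ell_j>0>\ell_{j+1}$. Best replies within the support cycle, as in matching pennies.
- *Mixed coordination equilibria:* $p=\theta_j$ with $\ell_j<0<\ell_{j+1}$.

The first two types are exactly the local maxima of $\Lambda$ on $[0,1]$.

We say that a sequence $U_t$ *has drift* $d_t$ if $U_t-\sum_{t'<t}d_{t'}$ converges to a finite limit. We write $\asymp$ for equality up to positive constant factors. Constants $c,C>0$ may change between lines. In Sections IV-B and IV-C they may depend on the sample path, and all estimates concern sufficiently late times.

## IV. Main Results

We analyze (1) through a sequence of lemmas, which are combined in Theorem 1.

### A. Growth of the propensities

We begin by showing that no action is abandoned quickly, so that sampling noise has a bounded cumulative effect on the logarithms of the propensities. Estimates of this kind go back to [10], [11].

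**Lemma 1.** *Almost surely $Q_t\asymp R_t\asymp t$, and for all $i,j$,*
$$\sum_t\frac1{Q_tq_i(t)}<\infty,\qquad \sum_t\frac1{R_tr_j(t)}<\infty .$$

*Proof.* The increments of $Q_t$ and $R_t$ are at most 1 and have conditional mean at least $a$. The martingale strong law gives the first claim. Next,
$$\mathbb E\Big[\frac1{q_i(t+1)}\,\Big|\,\mathcal F_t\Big]\le\frac1{q_i(t)}-\frac{a}{Q_t(q_i(t)+1)}\le\frac1{q_i(t)}\Big(1-\frac c{t+Q_0}\Big),$$
where $c=aq_i(0)/(q_i(0)+1)$. Thus $\mathbb E[1/q_i(t)]=O(t^{-c})$, and $\sum_{t\ge1}1/(tq_i(t))$ has finite expectation. The same argument applies to $r_j$. ∎

Define the weighted action counts
$$\sigma(t)=\sum_{t'<t}\frac{x(t')}{R_{t'}},\qquad \tau(t)=\sum_{t'<t}\frac{y(t')}{Q_{t'}} .$$

**Lemma 2.** *Almost surely, $\log q_i(t)-(A\tau(t))_i$ and $\log r_j(t)-(B^\top\sigma(t))_j$ converge to finite limits for all $i,j$. If $(x(t),y(t))$ converges, its limit is a Nash equilibrium.*

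*Proof.* The increment of $\log q_i$ is $\log(1+\zeta)$, where $\zeta=\alpha\mathbf 1_{\{I=i\}}/q_i(t)$. We have
$$\mathbb E[\zeta\mid\mathcal F_t]=\frac{(Ay(t))_i}{Q_t},\qquad \mathbb E[\zeta^2\mid\mathcal F_t]\le\frac1{Q_tq_i(t)} .$$
By Lemma 1, both $\sum\zeta^2$ and $\sum(\zeta-\mathbb E[\zeta\mid\mathcal F_t])$ converge almost surely. The claim for $q_i$ follows from $|\log(1+\zeta)-\zeta|\le\zeta^2/2$, and the claim for $r_j$ is symmetric.

If $y(t)\to y^*$ and $(Ay^*)_i<(Ay^*)_{i'}$, then $(A\tau)_i-(A\tau)_{i'}\to-\infty$, so $x_i(t)\to0$. The same holds for the column player, which proves the last assertion. ∎

### B. The weighted frequency of the first row

We now study $p=\sigma_1/(\sigma_1+\sigma_2)$. In this subsection we use the time $s=\log t$. We interpolate $\sigma,\tau$ linearly in $s$, and keep $x,y$ constant between rounds. Lemmas 1 and 2 give
$$\sigma_i'\asymp x_i\asymp e^{(A\tau)_i-s},\qquad \tau_j'\asymp y_j\asymp e^{(B^\top\sigma)_j-s}.$$
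In particular, $\sigma_1+\sigma_2\asymp s$ and $|p'|\le C/s$. Since $x$ and $y$ are probability vectors,
$$\max_i(A\tau)_i=s+O(1),\qquad \max_j(B^\top\sigma)_j=s+O(1). \tag{4}$$
With $D=(A\tau)_1-(A\tau)_2$, we also have, for all columns $j,l$,
$$x_2\le Ce^{-D},\qquad x_1\le Ce^{D},\qquad y_l\le Ce^{(B^\top\sigma)_l-(B^\top\sigma)_j}. \tag{5}$$

When $|D|$ is large, the row player uses essentially one action. The next lemma shows that over such a stretch, $\Lambda(p)$ gains in proportion to the distance that $p$ travels.

**Lemma 3.** *Suppose that $|D(s_0)|=\sqrt{s_0}$ and $|D(s)|\ge\sqrt s$ on $[s_0,s_1]$. Then $p$ is within $C/s_0$ of a monotone function on this interval, and*
$$\Lambda(p(s_1))-\Lambda(p(s_0))\ge c\,|p(s_1)-p(s_0)|-C/s_0 .$$
*The constants do not depend on $s_0,s_1$.*

*Proof.* Exchanging the rows, and reversing the labels $1,\dots,k$, changes $\Lambda(p)$ only by a constant. We may therefore assume $D>0$.

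Put $S=\sigma_2(s_0)$. By (5), $\sigma_2'\le Ce^{-\sqrt s}$, so $\sigma_2=S+O(1)$ and $\sigma_1'\ge c$ throughout. The increasing function $\hat p=\sigma_1/(\sigma_1+S)$ is thus within $C/s_0$ of $p$.

Split $[s_0,s_1]$ into at most $k$ pieces, according to the index $j=j(s)$ for which $\hat p\in[\theta_{j-1},\theta_j]$. On piece $j$, for $l\ne j$, (5) gives $y_l\le Ce^{-h_l}$, where
$$h_l=(B_{1j}-B_{1l})\sigma_1+(B_{2j}-B_{2l})S\ge0 .$$
If $b_j-b_l$ has no zero in $[\theta_{j-1},\theta_j]$, then $h_l\ge cs$. Otherwise $l$ is an adjacent best reply, and (3) shows that $h_l$ has nonzero slope in $\sigma_1$. In both cases $\int y_l\,ds\le C$ over the piece. Hence $\tau_l$ increases by only $O(1)$ there.

Over any subinterval of piece $j$, this and (4) give
$$\Delta D=(A_{1j}-A_{2j})\Delta\tau_j+O(1),\qquad A_{1j}\Delta\tau_j=\Delta s+O(1)=B_{1j}\Delta\sigma_1+O(1).$$
Summing over the pieces, we obtain for every $s\in[s_0,s_1]$
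$$G(s):=\int_{s_0}^sB_{1j}(1-e^{-\ell_j})\,d\sigma_1=D(s)-D(s_0)+O(1)\ge-C .$$

Let $W=S/\big(B_{1j}(\sigma_1+S)^2\big)$. By (3), $W$ is positive and nonincreasing in $s$. Moreover, $W(s_0)\le C/s_0$ and $d\hat p=B_{1j}W\,d\sigma_1$. Integration by parts yields
$$\int_{s_0}^{s_1}(1-e^{-\ell_j})\,d\hat p=\int_{s_0}^{s_1}W\,dG\ge-CW(s_0)\ge-C/s_0 .$$
Finally, $\ell_j\ge1-e^{-\ell_j}+c$ for all $j$, because no $\ell_j$ is zero. Integrating this inequality against $d\hat p$ proves the claim. ∎

The gain comes from the strict inequality $\ell>1-e^{-\ell}$. We now use it to exclude persistent oscillations of $p$.

**Lemma 4.** *Almost surely, $p$ converges to a point of $\Theta$.*

*Proof.* Let $\mathcal U=\{s:|D(s)|\le\sqrt s\}$. If this closed set is bounded, then (5) shows that $\sigma_1$ or $\sigma_2$ is bounded, so $p\to0$ or $p\to1$. Assume that $\mathcal U$ is unbounded, and put $L(s)=\Lambda(p(s))$. Lemma 3 applies to every late gap of $\mathcal U$.

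*Step 1: a fixed gain away from $\Theta$.* Let $K\subset[0,1]\setminus\Theta$ be compact. We claim that there is $c_K>0$ such that every large $u\in\mathcal U$ with $p(u)\in K$ is followed by some $u'\in\mathcal U$ with
$$L(u')\ge L(u)+c_K,\qquad L\ge L(u)-o(1)\ \text{ on }[u,u'] . \tag{6}$$

For a small fixed $h>0$, the function $p$ stays in one interval $(\theta_{j-1},\theta_j)$, away from its endpoints, during $[u,(1+h)u]$. There $1-y_j\le Ce^{-cs}$, so $D'$ has the sign of $\ell_j$ and $|D'|\ge c$.

Suppose $\ell_j>0$, the other case being symmetric. Then $D(s)-\sqrt s$ is strictly increasing on this window and vanishes at some $s_0\in[u,u+C\sqrt u]$. On $[u,s_0]$, $p$ changes by $o(1)$. Let $u'$ be the next point of $\mathcal U$ after $s_0$, so that $u'>(1+h)u$. Over $[s_0,u']$, $\sigma_1$ gains at least $cu$ while $\sigma_2$ gains $O(1)$. Thus $p(u')-p(s_0)$ is bounded below by a positive constant. Lemma 3, applied on $[s_0,s]$ for each $s\le u'$, gives (6).

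*Step 2: $L$ converges along $\mathcal U$.* Otherwise, choose an interval $[\lambda-\varepsilon,\lambda+\varepsilon]$ that lies strictly between its lower and upper limits and avoids the finite set $\Lambda(\Theta)$. Take large $u_1<u_2$ in $\mathcal U$ with $L(u_1)>\lambda$ and $L(u_2)<\lambda-\varepsilon$. Let $u$ be the last point of $\mathcal U\cap[u_1,u_2]$ with $L(u)\ge\lambda$.

If points of $\mathcal U$ accumulate at $u$ from the right, then $L(u)=\lambda$. If not, $u$ starts a gap, and Lemma 3 gives $L(u)\le\lambda+C/u$. We may therefore apply (6) with $K=\Lambda^{-1}([\lambda,\lambda+\varepsilon])$. Its second inequality forces $u'<u_2$. Its first then contradicts the choice of $u$.

*Step 3: conclusion.* Steps 1 and 2 imply that $\operatorname{dist}(p,\Theta)\to0$ along $\mathcal U$. By Step 2 and Lemma 3, the oscillation of $p$ on the gaps also tends to zero. Since $p$ is continuous and $\Theta$ is finite, $p$ converges to a point of $\Theta$. ∎

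### C. Play on the surviving columns

We return to the time $t$. By (5), every column that is not a best reply to $\lim p$ has probability $O(t^{-c})$. Its contribution to the drifts below is summable.

Suppose that only one column survives, or that two survive and their $\ell_j$ have the same sign. Then $|D|\ge c\log t$ eventually, so $x(t)$ converges polynomially fast to a pure action. As $p$ is a weighted average of $x_1$, its limit is 0 or 1. Only one column then survives, and the players learn a strict equilibrium.

In the remaining case, $p\to\theta_j=x_1^*$ for a mixed equilibrium $(x^*,y^*)$. We assume this for the rest of the subsection. Rename columns $j+1$ and $j$ as 1 and 2, respectively, so that
$$B_{11}>B_{12},\qquad B_{22}>B_{21}. \tag{7}$$

**Lemma 5.** *If $(x^*,y^*)$ is a mixed coordination equilibrium, the players learn it.*

*Proof.* Put
$$\xi=\log\frac{q_1}{q_2}-\log\frac{x_1^*}{x_2^*},\qquad \eta=\log\frac{r_1}{r_2}-\log\frac{y_1^*}{y_2^*}.$$
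By Lemma 2, these have drifts $g_t\phi(\eta)$ and $g_t'\psi(\xi)$. Here $g_t,g_t'\asymp1/t$, and $\phi,\psi$ are bounded, strictly increasing and zero at the origin.

Fix $\varepsilon'>0$. If $\xi,\eta\ge\varepsilon'$ at a sufficiently late time, then by induction both remain at least $\varepsilon'/2$ forever. This contradicts $p\to x_1^*$.

Now fix $\varepsilon>0$ and suppose that $\xi(t)\ge\varepsilon$ with $t$ large. For a small fixed $h$, we have $\xi\ge\varepsilon/2$ on $[t,(1+h)t]$. Over this window, $\eta$ gains at least $2\varepsilon'$, for some fixed $\varepsilon'\in(0,\varepsilon/2)$. The previous paragraph forces $\eta(t)<-\varepsilon'$.

Thus the drift of $\xi$ is at most $-c/t$ whenever $\xi\ge\varepsilon$, which gives $\limsup\xi\le\varepsilon$. The same argument applies to $-\xi$ and $\pm\eta$, so both variables tend to zero. ∎

We will see that the case of Lemma 5 has probability zero. We turn to the cyclic case, in which
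$$A_{21}>A_{11},\qquad A_{12}>A_{22}. \tag{8}$$
Rescaling coordinates is a classical device for Lotka–Volterra equations [12]. The next lemma provides a rescaling that makes the mean motion of the propensities that of a constant-sum game, up to a common time change.

**Lemma 6.** *Under (7) and (8), there are positive $\mu_1,\mu_2,\nu_1,\nu_2$ such that*
$$\nu_jA_{ij}+\mu_iB_{ij}=1\qquad\text{for all } i,j\in\{1,2\}.$$

*Proof.* Eliminating $\nu$ leaves the system
$$
\begin{aligned}
A_{21}B_{11}\mu_1-A_{11}B_{21}\mu_2&=A_{21}-A_{11},\\
-A_{22}B_{12}\mu_1+A_{12}B_{22}\mu_2&=A_{12}-A_{22}.
\end{aligned}
$$
Its determinant $A_{12}A_{21}B_{11}B_{22}-A_{11}A_{22}B_{12}B_{21}$ is positive, so its inverse matrix has positive entries. The right sides are positive as well. Hence the four equations have a unique solution, and $\mu>0$. Eliminating $\mu$ instead gives
$$
\begin{aligned}
A_{21}B_{22}\nu_1-A_{22}B_{21}\nu_2&=B_{22}-B_{21},\\
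-A_{11}B_{12}\nu_1+A_{12}B_{11}\nu_2&=B_{11}-B_{12}.
\end{aligned}
$$
The determinant and the signs are the same, so $\nu>0$. ∎

Set $M_{ij}=\nu_jA_{ij}$, so that $\mu_iB_{ij}=1-M_{ij}$. The constant-sum game $M$ has the same cycle of best replies. It therefore has a completely mixed equilibrium $(\tilde x^*,\tilde y^*)$ and a value $v\in(0,1)$, and
$$\kappa:=M_{11}+M_{22}-M_{12}-M_{21}\ne0.$$

For $i,j\in\{1,2\}$, put $\tilde q_i=q_i/\mu_i$ and $\tilde r_j=r_j/\nu_j$. Let $\tilde Q,\tilde R$ be their sums, and let $\tilde x,\tilde y$ be the corresponding probability vectors. Define
$$Z=\tilde Q+\tilde R,\qquad \rho=\tilde Q/Z,\qquad \gamma_t=\frac{Z_t}{Q_tR_t}\asymp\frac1t,$$
$$w=(X,Y,\delta)=(\tilde x_1-\tilde x_1^*,\ \tilde y_1-\tilde y_1^*,\ \rho-v).$$
The conditions $X=Y=0$ are the indifference conditions of the original game. They therefore describe $(x^*,y^*)$.

Up to $O(t^{-1-c})$ from the other columns, the conditional expected relative increments of $\tilde q_i$, $\tilde r_j$ and $Z$ are, respectively,
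$$\gamma_t(1-\rho)(M\tilde y)_i,\qquad \gamma_t\rho\big(1-(M^\top\tilde x)_j\big),\qquad \gamma_t\rho(1-\rho). \tag{9}$$
Since $\tilde Q\asymp\tilde R\asymp t$ and $\tilde x^\top M\tilde y=v+\kappa XY$, Taylor expansion gives
$$w_{t+1}=w_t+\gamma_tf(w_t)+e_t,\qquad
f(w)=\begin{pmatrix}\kappa(1-\rho)\tilde x_1\tilde x_2Y\\-\kappa\rho\,\tilde y_1\tilde y_2X\\ \rho(1-\rho)(\kappa XY-\delta)\end{pmatrix}. \tag{10}$$
Here $e_t$ is a martingale difference of size $O(1/t)$ plus a term $O(t^{-1-c})$. For a small $c'>0$, the series $\sum t^{c'}e_t$ converges almost surely. By Abel summation, the tails of $\sum e_t$ are $O(t^{-c'})$.

**Lemma 7.** *If $(x^*,y^*)$ is a cyclic equilibrium, the players learn it.*

*Proof.* Consider the relative entropy between distributions on four points
$$V=\mathrm{KL}\Big(\big(v\tilde x^*,(1-v)\tilde y^*\big)\,\Big\|\,(\tilde q,\tilde r)/Z\Big)\ge0 .$$
The expressions in (9) are drifts of $\log\tilde q_i$ and $\log\tilde r_j$ by Lemma 2, and of $\log Z$ by Taylor expansion. Hence $V$ has drift
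$$\gamma_t\big[\rho(1-\rho)-v^2(1-\rho)-(1-v)^2\rho\big]=-\gamma_t\delta^2 . \tag{11}$$
As $V\ge0$, it follows that $\sum\gamma_t\delta_t^2<\infty$.

We use an elementary fact: if $d_{t+1}-d_t=O(1/t)$ and $\sum\gamma_td_t$ converges, then $d_t\to0$. Indeed, $|d_t|\ge\varepsilon$ would make the sum over a window $[t,(1+h)t]$ bounded away from zero.

Applied to $\delta^2$, this fact gives $\delta\to0$. The last coordinate of (10) then shows that $\sum\gamma_t\rho(1-\rho)(\kappa XY-\delta)$ converges. A second application gives $XY\to0$.

Suppose that $|X_t|\ge\varepsilon$ at arbitrarily late times. On the corresponding windows, $X$ keeps its sign and $|X|\ge\varepsilon/2$, so $Y=o(1)$ throughout. But (10) then makes $Y$ change by a fixed amount over each window, a contradiction. Thus $X\to0$, and likewise $Y\to0$. ∎

The decrease in (11) is driven by the product $XY$, so it is only of fourth order near the equilibrium. This determines the speed of learning.

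**Lemma 8.** *In the cyclic case, the distance from $(x(t),y(t))$ to $(x^*,y^*)$ is either $\asymp(\log t)^{-1/2}$, or $O(t^{-c})$ for some $c>0$.*

*Proof.* Let $t_N$ be the first time at which the partial sums of $\gamma_t$ reach $N$. Then $\log t_N\asymp N$. By (10) and Gronwall's inequality, between $t_N$ and $t_{N+1}$ the process follows the flow $\dot w=f(w)$ for one unit of time, with error $O(e^{-cN})$. A subscript $N$ will denote the value at $t_N$.

Consider this flow on $[0,1]$, started at a small $w_0$, and put $\varrho=|(X_0,Y_0)|$. Throughout the interval,
$$|(X,Y)|\asymp\varrho,\qquad |\delta|\le C(|\delta_0|+\varrho^2).$$
The linearized motion of $(X,Y)$ is a harmonic oscillation of some frequency $\omega>0$. Consequently,
$$XY=a_1\cos2\omega s+a_2\sin2\omega s+O(\varrho^2|w_0|),\qquad |(a_1,a_2)|\asymp\varrho^2 .$$
Up to an error $O\big(|w_0|(|\delta_0|+\varrho^2)\big)$, the function $\delta$ thus equals the solution of
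$$\dot\delta=v(1-v)\big(\kappa a_1\cos2\omega s+\kappa a_2\sin2\omega s-\delta\big).$$
That solution depends linearly and injectively on $(\delta_0,a_1,a_2)$. Hence
$$\int_0^1\delta^2\,ds\ge c(|\delta_0|+\varrho^2)^2\ge c|w_0|^4 .$$

Along the flow $\dot V=-\delta^2$, and $V\asymp|w|^2$ near zero. We obtain
$$V_{N+1}\le V_N-cV_N^2+Ce^{-cN}.$$
Since $V_N\to0$, induction gives $V_N=O(1/N)$. This is the upper bound.

For the lower bound, let
$$\mathcal E=v\,\mathrm{KL}(\tilde x^*\|\tilde x)+(1-v)\,\mathrm{KL}(\tilde y^*\|\tilde y)\asymp X^2+Y^2 .$$
Along the flow, $\dot{\mathcal E}=-\kappa\delta XY$. Thus, for some $\vartheta<1$,
$$
\begin{aligned}
\mathcal E_{N+1}&\ge\mathcal E_N\big(1-C|\delta_N|-C\mathcal E_N\big)-Ce^{-cN},\\
|\delta_{N+1}|&\le\vartheta|\delta_N|+C\mathcal E_N+Ce^{-cN}.
\end{aligned}
$$
If $\mathcal E_N\le e^{-cN/2}$ eventually, we are in the polynomial alternative.

Otherwise the reverse inequality holds at some large $N$. Since $\delta_N,\mathcal E_N\to0$, the first recursion shows that it persists, and that $\mathcal E_{N+1}\ge(1-o(1))\mathcal E_N$. The second recursion then shows that $|\delta_N|/\mathcal E_N$ is bounded. Therefore $\mathcal E_{N+1}\ge\mathcal E_N-C\mathcal E_N^2$, which gives $\mathcal E_N\ge c/N$. ∎

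### D. The equilibria that are learned

It remains to exclude the mixed coordination equilibria and the polynomial alternative in Lemma 8. For $t\ge1$, put $z_t=(q(t),r(t))/t$ and $g_t=1/(t+1)$. Then
$$z_{t+1}=z_t+g_t\big(F(z_t)+N_{t+1}\big),\qquad F(z)=\big((x_i(Ay)_i)_i,\ (y_j(B^\top x)_j)_j\big)-z,$$
where the $N_t$ are bounded martingale differences.

Each equilibrium corresponds to a zero $z^*$ of $F$. Each propensity is the sum of its expected increments plus a martingale that is almost surely $O(t^{2/3})$. Learning the equilibrium therefore implies $z_t\to z^*$, at a polynomial rate if the strategies converge at a polynomial rate.

Part (i) below is a nonconvergence result of the type proved in [10], [13]. We give an argument that covers both parts and allows random rewards.

**Lemma 9.** *Consider an equilibrium at which every pure best reply is used, and let $H$ be the Jacobian of $F$ at $z^*$.*

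*(i) If $H$ has no eigenvalue on the imaginary axis and has one with positive real part, then $\mathbb P(z_t\to z^*)=0$.*

*(ii) If $H$ has simple eigenvalues $\pm\mathrm i\omega\ne0$ and all others have negative real part, then $\mathbb P\big(\|z_t-z^*\|=O(t^{-c})\text{ for some }c>0\big)=0$.*

*Proof.* Choose a complex row vector $\varphi\neq0$ with $\varphi H=\lambda\varphi$, where $\operatorname{Re}\lambda>0$ in (i) and $\lambda=\mathrm i\omega$ in (ii).

*Step 1: the noise does not vanish in this direction.* We claim that $\mathbb E[|\varphi N_{t+1}|^2\mid\mathcal F_t]\ge c$ when $z_t$ is near $z^*$. Write $\varphi=(\varphi^q,\varphi^r)$. By continuity, it suffices to show that $\varphi_i^qA_{ij}+\varphi_j^rB_{ij}$ is not constant over the pairs of actions used in equilibrium.

Let $E$ be the coordinate subspace of the used actions. It is invariant under $H$. On the quotient by $E$, $H$ is diagonal with negative entries, because unused actions earn strictly less. If the expression above were constant, then $\varphi H=-\varphi$ on $E$. As $\lambda\ne-1$, $\varphi$ would vanish on $E$. Then $\lambda$ would be an eigenvalue on the quotient, a contradiction.

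*Step 2: two copies of the process.* Suppose that the event in question has positive probability, and fix a small $\varepsilon>0$. Set $\varrho_t=\varepsilon$ in (i), and $\varrho_t=t^{-c}$ for a suitable fixed $c$ in (ii). By Lévy's zero–one law, for arbitrarily large $T$ there is a state at time $T$ from which
$$\|z_t-z^*\|\le\varrho_t\quad\text{for all }t\ge T$$
holds with probability at least $1-\varepsilon$.

Run two independent copies from that state, and let $\mathcal G$ be the event that both satisfy this bound. On $\mathcal G$, their difference obeys
$$\Delta_{t+1}=\Delta_t+g_t\big((H+K_t)\Delta_t+\zeta_{t+1}\big),\qquad \Delta_T=0,\qquad \|K_t\|\le C\varrho_t .$$
Here $\zeta$ is the difference of the two noises, set to zero once either copy has violated the bound. Define
$$\pi_t=\prod_{s=T}^t(1+\lambda g_s),\qquad m_t=\sum_{s=T}^{t-1}g_s\zeta_{s+1},\qquad S_t=\sum_{s=T}^{t-1}\frac{g_s\,\varphi\zeta_{s+1}}{\pi_s},$$
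and $m^*=\sup_t(\|m_t\|+|S_t|)$. All constants below are independent of $\varepsilon$ and of large $T$.

We have $|\pi_t|\asymp(t/T)^{\operatorname{Re}\lambda}$, and Doob's inequality gives $\mathbb E[(m^*)^2]\le C/T$. In both cases $\sum_{s\ge T}g_s\varrho_s/|\pi_s|\le C\varepsilon$ for large $T$. Hence, on $\mathcal G$,
$$\Big|\frac{\varphi\Delta_t}{\pi_{t-1}}-S_t\Big|\le C\varepsilon\sup_s\|\Delta_s\| . \tag{12}$$

*Step 3: the copies stay close on $\mathcal G$.* The bounded sequence $\chi=\Delta-m$ satisfies
$$\chi_{t+1}=(I+g_tH)\chi_t+g_t(Hm_t+K_t\Delta_t),\qquad \chi_T=0 .$$
Solve this recursion forward on the stable subspace of $H$, and backward on its unstable subspace. The propagators decay as a power of the ratio of the times. These components are therefore at most $C(m^*+\varepsilon\sup\|\Delta\|)$. In (ii), (12) gives the same bound on the two remaining components. For small $\varepsilon$, we conclude that $\sup\|\Delta\|\le Cm^*$.

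*Step 4: contradiction.* On $\mathcal G$ we have $\varphi\Delta_t/\pi_{t-1}\to0$, since $|\pi_t|\to\infty$ in (i) and $\Delta_t\to0$ in (ii). By (12), $|S_\infty|\le C\varepsilon m^*$ on $\mathcal G$. For each fixed $b>0$, it follows that
$$\mathbb P\big(|S_\infty|\ge b/\sqrt T\big)\le2\varepsilon+C\varepsilon^2/b^2 .$$

On the other hand, Step 1 applied on $[T,2T]$ gives $\mathbb E|S_\infty|^2\ge c/T$. Burkholder's inequality gives $\mathbb E|S_\infty|^4\le C/T^2$. By the Paley–Zygmund inequality, the probability above is at least a positive constant for some fixed $b$. This is impossible for small $\varepsilon$. ∎

The remaining equilibria all occur, whatever the initial propensities.

**Lemma 10.** *Every strict or cyclic equilibrium is learned with positive probability.*

*Proof.* For a strict equilibrium $(i,j)$, put $\Psi=(1-x_i)+(1-y_j)$. For a cyclic equilibrium, use the notation of Section IV-C and put
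$$\Psi=V+K\sum_{l>2}r_l/Z,$$
where $K$ is a large constant. We claim that for some $\varepsilon_0>0$,
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\le C(Q_t^{-2}+R_t^{-2})$$
whenever $\Psi_t\le\varepsilon_0$ and $Q_t,R_t$ are large.

The right side bounds the second-order Taylor terms. In the strict case, the first-order terms are nonpositive because unused actions earn less than the average. In the cyclic case, $Q\asymp R\asymp Z$ in this region. By (11), the first-order term of $V$ is at most $C\sum_{l>2}r_l/Z^2$. That of $r_l/Z$ is at most $-cr_l/Z^2$, because at equilibrium $Z$ grows at the relative rate of the used columns. A large $K$ proves the claim.

The conditional expected increment of $1/Q_t$ is at most $-a/(2Q_t^2)$ once $Q_t\ge1$, and similarly for $R_t$. For large $K'$, the process $\Psi+K'(1/Q+1/R)$ is therefore a nonnegative supermartingale until $\Psi$ exceeds $\varepsilon_0$. If it starts below $\varepsilon_0/2$, this never happens with probability at least $1/2$.

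To reach such a starting point, fix a sequence of action pairs with limiting frequencies $x_i^*y_j^*$. If the players were forced to follow it, then $z_t\to z^*$ almost surely, and the process above would tend to zero. Over any finite horizon, the forced law is absolutely continuous with respect to the true law. The starting point is thus reached with positive probability.

By Section IV-C, the players almost surely learn some equilibrium. For small $\varepsilon_0$, only the given one is compatible with $\Psi\le\varepsilon_0$. ∎

**Theorem 1.** *In every nondegenerate 2×n game with positive mean rewards, and from all positive initial propensities, players following (1) learn a Nash equilibrium with probability one. Moreover:*

1. *An equilibrium is learned with positive probability if and only if $x_1^*$ is a local maximizer of $\Lambda$ on $[0,1]$.*
2. *If the limit is the strict equilibrium $(i,j)$, then almost surely, for all $i'\ne i$ and $l\ne j$,*
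$$x_{i'}(t)\asymp t^{A_{i'j}/A_{ij}-1},\qquad y_l(t)\asymp t^{B_{il}/B_{ij}-1}.$$
3. *If the limit $(x^*,y^*)$ is mixed, then almost surely*
$$\|x(t)-x^*\|+\|y(t)-y^*\|\asymp(\log t)^{-1/2}.$$

*The implied constants may depend on the sample path.*

*Proof.* Convergence follows from Lemma 4, the opening of Section IV-C, and Lemmas 5 and 7.

At a mixed equilibrium, the linearization of (2) is block triangular. Its eigenvalues are $-1$ twice, one negative number for each unused column, and the two eigenvalues of a block $\left(\begin{smallmatrix}0&c_1\\c_2&0\end{smallmatrix}\right)$. Here $c_1c_2>0$ in the coordination case and $c_1c_2<0$ in the cyclic case.

Lemma 9(i) therefore excludes the mixed coordination equilibria. Together with Lemma 10, this proves part 1. Lemma 9(ii) excludes the polynomial alternative in Lemma 8, which proves part 3.

At a strict limit $(i,j)$, all other actions have polynomially small probability. Every coordinate of $\sigma$ and $\tau$, apart from $\sigma_i$ and $\tau_j$, is thus bounded. By (4),
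$$A_{ij}\tau_j=\log t+O(1),\qquad B_{ij}\sigma_i=\log t+O(1).$$
Lemma 2 now gives part 2. ∎

The exponents in part 2 are those of a single randomly reinforced urn [14]. Finally, Shapley's example [2] shows that no larger size of game has the convergence property. This also follows from the instability results of [10], and we include the short argument for completeness.

**Proposition 1.** *There is a nondegenerate 3×3 game in which the strategies generated by (1) almost surely fail to converge.*

*Proof.* Take $A_{ij}=\frac12(1+\mathbf 1_{\{j=i\}})$ and $B_{ij}=\frac12(1+\mathbf 1_{\{j=i+1\}})$, with indices modulo 3. A strategy has at most as many best replies as it has actions in its support, so the game is nondegenerate.

In equilibrium, $\operatorname{supp}x\subseteq\operatorname{supp}y\subseteq\operatorname{supp}x+1$. Both supports are therefore full, and both strategies are uniform. Apart from $-1$, the eigenvalues of (2) at this equilibrium are the four solutions of $\lambda^2=c\,e^{\pm2\pi\mathrm i/3}$, for some $c>0$. None is imaginary, and two have positive real part. Lemma 9(i) excludes convergence to this equilibrium, and Lemma 2 excludes every other limit. ∎

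## References

[1] K. Miyasawa, "On the convergence of the learning process in a 2×2 non-zero-sum two-person game," Research Memorandum 33, Econometric Research Program, Princeton University, 1961.

[2] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton University Press, 1964.

[3] U. Berger, "Fictitious play in 2×n games," *Journal of Economic Theory*, vol. 120, 2005.

[4] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," in *Proc. SODA*, 2018.

[5] A. E. Roth and I. Erev, "Learning in extensive-form games: Experimental data and simple dynamic models in the intermediate term," *Games and Economic Behavior*, vol. 8, 1995.

[6] I. Erev and A. E. Roth, "Predicting how people play games: Reinforcement learning in experimental games with unique, mixed strategy equilibria," *American Economic Review*, vol. 88, 1998.

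[7] M. Posch, "Cycling in a stochastic learning algorithm for normal form games," *Journal of Evolutionary Economics*, vol. 7, 1997.

[8] J.-F. Laslier, R. Topol, and B. Walliser, "A behavioral learning process in games," *Games and Economic Behavior*, vol. 37, 2001.

[9] A. Ianni, "Learning strict Nash equilibria through reinforcement," *Journal of Mathematical Economics*, vol. 50, 2014.

[10] E. Hopkins and M. Posch, "Attainability of boundary points under reinforcement learning," *Games and Economic Behavior*, vol. 53, 2005.

[11] A. W. Beggs, "On the convergence of reinforcement learning," *Journal of Economic Theory*, vol. 122, pp. 1–36, 2005.

[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[13] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, 1990.

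[14] C. May and N. Flournoy, "Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn," *Annals of Statistics*, vol. 37, 2009.
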